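# A Sharp, Model-Independent Convergence Condition for Approximate Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Perkins and Precup proved that approximate policy iteration with linear Sarsa evaluation converges when the improvement operator is $\epsilon$-soft and has a small enough Lipschitz constant. How small depends on the transition probabilities, which a model-free agent does not know. We show that one constant works for all transition probabilities, and we identify the best such condition. Each finite set of feature vectors and each discount factor determine a finite number $\sigma$. If rewards are bounded by $R$, and the operator has Lipschitz constant $G$ in a logarithmic metric, then the algorithm converges on every process when $GR\sigma<1$. When $GR\sigma>1$ it can cycle. No lower bound on action probabilities or on the mixing rate is needed. Explicit bounds on $\sigma$ locate the exact point at which its worst-case growth in the number of features changes from bounded to exponential.

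## 1 Introduction

Policy iteration can oscillate when its value functions are approximated [4]. One remedy is to make the policy depend continuously on the value estimates. De Farias and Van Roy [5] showed that softmax action selection restores the existence of fixed points. Perkins and Precup [12] obtained convergence: for each decision process and each $\epsilon>0$ there is a $c>0$ such that every $\epsilon$-soft, $c$-Lipschitz improvement operator leads to a unique limiting policy. They pointed out that their $c$ depends on the model, so an agent without a model cannot tell which operators are safe.

Later work carried the result to other algorithms but kept this dependence. Melo, Meyn and Ribeiro [8] treated on-line Sarsa, and Palmborg [11] treated random horizons. Zou, Xu and Liang [20] gave finite-sample bounds for on-line and batch versions. Zhang, Tachet des Combes and Laroche [19] observed that the condition of [12] restricts only the product of the Lipschitz constant and the reward scale, and proved that projected Sarsa converges to a region. These analyses use the smallest eigenvalue or singular value of a matrix weighted by visitation frequencies, together with a bound on the mixing or absorption time. Both quantities can be arbitrarily bad, even with the features and the number of states fixed. Some restriction is unavoidable, as shown by an example reported in [12] and by recent examples for learning with state aggregation [13].

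We return to the algorithm of [12] and reverse the order of the quantifiers: the constant can be chosen before the transition probabilities. We then prove that our constant is the best possible for every set of feature vectors, and we estimate its size. To our knowledge, no convergence condition for this algorithm with general linear features was previously shown to hold uniformly over models.

We borrow three tools. Stationary distributions are stable under entrywise relative perturbations, whatever the mixing time [10]. Weighted least-squares solutions are bounded uniformly in the weights [6, 3, 14, 15], a fact that Forsgren [7] extended to symmetric diagonally dominant weight matrices. The Sarsa equations are not symmetric, and to handle them we use the Blaschke-product method for bounding resolvents [9, 18].

## 2 Markov Decision Processes and Features

We consider a process with $m$ states, $n$ actions and discount factor $\gamma\in[0,1)$, and write $H=1/(1-\gamma)$. The pair $x=(s,a)$ yields reward $r(x)\in[-R,R]$, where $R>0$, and leads to state $s'$ with probability $p(s'|x)$. It has a feature vector $\phi(x)\in\mathbb R^k$. The matrix $\Phi$ has rows $\phi(x)^\top$. A policy is *positive* if $\pi(x)>0$ for all $x$, and *$\epsilon$-soft* if $\pi(x)\ge\epsilon$ for all $x$.

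**Assumption 1** *The uniformly random policy induces an irreducible, aperiodic chain on the states.*

**Assumption 2** *$\Phi$ has rank $k$.*

In [12], Assumption 1 is imposed on every policy. For $y=(s',a')$ let $P^\pi(x,y)=p(s'|x)\pi(y)$. If $\pi$ is positive, $P^\pi$ is irreducible and aperiodic. Let $\mu^\pi$ be its stationary distribution, and let $D^\pi=\operatorname{diag}(\mu^\pi)$.

A *dictionary* is a finite set $\mathcal F$ spanning $\mathbb R^k$. We write $N=|\mathcal F|$. A process is *admissible* if it satisfies both assumptions, has rewards in $[-R,R]$, and has all its feature vectors in $\mathcal F$. Every process satisfying the assumptions is admissible for some $R$ and for the dictionary formed by the rows of its own $\Phi$.

We measure weights by the values they produce:
$$\|w\|_{\mathcal F}=\max_{f\in\mathcal F}|f^\top w|,\qquad \operatorname{sp}(w)=\max_{f,g\in\mathcal F}(f-g)^\top w .$$
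Then $\operatorname{sp}(w)\le2\|w\|_{\mathcal F}$, and $\|w\|_{\mathcal F}\le\operatorname{sp}(w)$ if $0\in\mathcal F$.

The *extrapolation constant* $\kappa\ge1$ is the largest $\ell_1$ norm of the coordinates of an element of $\mathcal F$ in a basis chosen from $\mathcal F$. State aggregation has $\kappa=1$.

## 3 Approximate Policy Iteration

Figure 1 shows the algorithm of [12].

> **Given:** a policy $\pi_0$ and an operator $\Gamma$ from action-value vectors to policies.
>
> For $i=0,1,2,\dots$
>
> 1. Follow $\pi_i$, applying $w\leftarrow w+\alpha_t\phi(x_t)\big(r(x_t)+\gamma\phi(x_{t+1})^\top w-\phi(x_t)^\top w\big)$. Let $w_i$ be the limit.
> 2. Set $\pi_{i+1}=\Gamma(\Phi w_i)$.

Figure 1: Approximate policy iteration with Sarsa evaluation.

Suppose $\pi$ is positive and the step sizes are deterministic and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Tsitsiklis and Van Roy [17] show that step 1 converges with probability one to the unique solution $w^\pi$ of
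$$\Phi^\top D^\pi(r+\gamma P^\pi\Phi w-\Phi w)=0.\tag{1}$$
Our operators produce only positive policies. If $\pi_0$ is not positive, $w_0$ may be any vector.

Let $\operatorname{osc}$ denote the maximum of a function minus its minimum. For positive policies define
$$d_s(\pi,\tilde\pi)=\operatorname{osc}_a\log\frac{\pi(s,a)}{\tilde\pi(s,a)},\qquad d=\sum_sd_s+2\max_sd_s .$$
Here $d_s$ is Hilbert's projective metric in state $s$. We say that $\Gamma$ has *gain* $G$ if it produces positive policies and
$$d(\Gamma(\Phi w),\Gamma(\Phi v))\le G\operatorname{sp}(w-v)\quad\text{for all }w,v.$$
The softmax operator, $\Gamma_\beta(Q)(s,a)\propto e^{\beta Q(s,a)}$ with $\beta>0$, has gain $(m+2)\beta$. So does the operator $\propto\bar\pi(s,a)e^{\beta Q(s,a)}$ for any positive reference policy $\bar\pi$, however close to deterministic.

The critical gain is defined from the dictionary, without reference to a process. A *flow* is a pair $Z=(F,u)$, with $F:\mathcal F^2\to[0,\infty)$ and $u:\mathcal F\to\mathbb R$, such that for every $f$
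$$\nu(f):=\sum_gF(f,g)=\sum_gF(g,f),\qquad |u(f)|\le\nu(f).$$
It records transition frequencies and rewards between feature vectors. Flows form a convex cone. A flow is *full* if the support of $\nu$ spans $\mathbb R^k$. Put
$$A(Z)=\sum_{f,g}F(f,g)\,f(f-\gamma g)^\top,\qquad b(Z)=\sum_fu(f)f .$$
For $v\in\mathbb C^k$ let $\|v\|_\nu^2=\sum_f\nu(f)|f^\top v|^2$. The Cauchy–Schwarz inequality gives
$$\Big|\sum_{f,g}F(f,g)\,\overline{f^\top v}\;g^\top v\Big|\le\|v\|_\nu^2,\qquad(1-\gamma)\|v\|_\nu^2\le|v^*A(Z)v|\le(1+\gamma)\|v\|_\nu^2.\tag{2}$$
So $w(Z)=A(Z)^{-1}b(Z)$ exists for full flows. It is unchanged by rescaling $Z$.

For flows $Z_+,Z_-$ whose sum $Z$ is full, let
$$\partial(Z_+,Z_-)=\frac{d}{dt}\Big|_{t=0}w(e^tZ_++Z_-)=A(Z)^{-1}\big(b(Z_+)-A(Z_+)w(Z)\big).$$
Taking the supremum over all such pairs, define
$$\sigma=\sigma(\mathcal F,\gamma)=\sup\operatorname{sp}\big(\partial(Z_+,Z_-)\big).$$
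The matrices $A(Z)$ can be arbitrarily ill-conditioned, so the finiteness of $\sigma$ is part of our claim.

**Theorem 1** *For every dictionary and discount factor, $\sigma<\infty$. On any admissible process, if $\Gamma$ has gain $G$ with $GR\sigma<1$, then the algorithm has a unique fixed policy $\pi^*$, and for every $\pi_0$*
$$d(\pi_{i+1},\pi^*)\le(GR\sigma)^i\,d(\pi_1,\pi^*).$$
*In particular, whatever the transition probabilities, the algorithm converges in each of these cases:*

1. *$\Gamma=\Gamma_\beta$ and $(m+2)\beta R\sigma<1$.*
2. *$\Gamma$ is $\epsilon$-soft and $c$-Lipschitz in the Euclidean norm, and $5m\sqrt n\,R\sigma c\le\epsilon$, where $\mathcal F$ consists of $0$ and the rows of $\Phi$.*

Case 2 contains the theorem of [12]. The next theorem shows that $\sigma$ cannot be replaced by a smaller number for any dictionary.

**Theorem 2** *Suppose $(m-2N)\beta R\sigma>1$. There is an admissible process with $m$ states and two actions on which the algorithm with $\Gamma_\beta$ has at least three fixed policies. There is another on which it has a cycle of period two. All transition probabilities of both processes are positive.*

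If $GR\sigma>1$, the hypothesis holds for $\beta=G/(m+2)$ and large $m$. The critical gain is therefore exactly $1/(R\sigma)$. For $m>2N$, let $\beta_m$ be the supremum of the $\beta$ that give a unique, globally attracting policy on all admissible $m$-state processes. Then
$$\frac1{(m+2)R\sigma}\le\beta_m\le\frac1{(m-2N)R\sigma}.$$

To use Theorem 1, an agent needs only an upper bound on $\sigma$.

**Theorem 3** *Let $\rho=\gamma\kappa$.*

(a) *If $\rho<1$, then $\sigma\le\kappa(1+\kappa)/(1-\rho)^2$.*

(b) *If $\rho\ge1$, then $\sigma\le115\,\gamma^{-1}k^{7/2}H^{5/2}q^k$, where $q=H(\rho-\gamma/\rho)$. Note that $q=1$ when $\rho=1$.*

(c) *For every $k$ and $\kappa\ge1$, some dictionary in $\mathbb R^k$ with extrapolation constant $\kappa$ and $N\le2k+1$ has $\sigma\ge\frac\kappa2(1+\rho+\dots+\rho^{k-1})$.*

(d) *For state aggregation, $\mathcal F=\{e_1,\dots,e_k\}$ with $k\ge2$,*
$$\tfrac1{48}H\min\{k,\sqrt H\}\le\sigma\le\sqrt2\,H\min\{k,\sqrt H\}.$$

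Thus, for fixed $\gamma$ and $\kappa$, the worst-case $\sigma$ is bounded in $k$ if $\gamma\kappa<1$, grows polynomially if $\gamma\kappa=1$, and grows exponentially if $\gamma\kappa>1$. For fixed $k$ and $\gamma>0$, its order as $\kappa\to\infty$ is exactly $\kappa^k$. For state aggregation with $m\ge4k$, part (d) determines $\beta_m$ up to an absolute constant.

Eligibility traces remove the exponential growth.

**Theorem 4** *Suppose step 1 uses Sarsa($\lambda$), and let $\gamma_\lambda=\gamma(1-\lambda)/(1-\gamma\lambda)$. On every admissible process, the policies converge geometrically to a unique limit if $\Gamma$ has gain $G$ with $3GR\,\sigma(\mathcal F,\gamma_\lambda)<1-\gamma\lambda$. This holds whenever*
$$\lambda\ge1-\frac{1-\gamma}{2\kappa}\qquad\text{and}\qquad G<\frac{1-\gamma}{24\kappa^2R}.$$

These results share two limitations with [12]. Each evaluation is run to its limit, which may take long on a slowly mixing process. And convergence does not imply that the limiting policy is good.

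## 4 Proof of Theorem 1

### 4.1 Relative Changes in the Stationary Distribution

We use the Markov chain tree theorem [1]. In a finite irreducible chain, the stationary probability of $s$ is proportional to the sum, over spanning trees directed toward $s$, of the product of the transition probabilities on the edges.

**Lemma 1** *Consider a process that is irreducible under positive policies, and a smooth path $\pi_t$ of positive policies. Let $\omega_s=\operatorname{osc}_a\frac d{dt}\log\pi_t(s,a)$ and $h=\frac d{dt}\log\mu^{\pi_t}$. Then*
$$\operatorname{osc}h\le\sum_s\omega_s,\qquad\max|h|\le\sum_s\omega_s,\qquad\Big|\frac d{dt}\log\pi_t(s,a)\Big|\le\omega_s .$$

**Proof:** A tree directed toward $s$ has one edge leaving each other state. Multiply the tree sum for $s$ by $\pi_t(s,a)$ and expand. This gives $\mu^{\pi_t}(x)=\tau_t(x)/\sum_y\tau_t(y)$, where $\tau_t(x)$ is a combination, with constant nonnegative coefficients, of monomials $\prod_s\pi_t(s,a_s)$ having exactly one factor for each state.

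The logarithmic derivatives of all these monomials lie in one interval of length $\sum_s\omega_s$. That of $\tau_t(x)$ is an average of them, so it lies in the same interval. Normalizing subtracts a number independent of $x$, which proves the first claim. The other two follow because the logarithmic derivative of a probability distribution has mean zero. $\square$

### 4.2 The Learned Weights

The next lemma is known [6, 3]. We include its short proof.

**Lemma 2** *Let $\nu\ge0$ have spanning support, and put $\Sigma=\sum_f\nu(f)ff^\top$. For $y:\mathcal F\to\mathbb C$, the vector $Ly=\Sigma^{-1}\sum_f\nu(f)y(f)f$ satisfies $\|Ly\|_{\mathcal F}\le\kappa\max|y|$.*

**Proof:** For a basis $B\subseteq\mathcal F$, let $\Psi_B$ be the matrix whose rows are the elements of $B$, and let $c_B=(\det\Psi_B)^2\prod_{f\in B}\nu(f)$. Write each coordinate of $Ly$ by Cramer's rule, and expand both determinants by the Cauchy–Binet formula. The result is
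$$Ly=\frac{\sum_Bc_B\Psi_B^{-1}y_B}{\sum_Bc_B}.$$
The row $f^\top\Psi_B^{-1}$ lists the coordinates of $f$ in $B$, so $|f^\top\Psi_B^{-1}y_B|\le\kappa\max|y|$. $\square$

**Lemma 3** *Every full flow satisfies $\|w(Z)\|_{\mathcal F}\le M$, where*
$$M=\frac\kappa{1-\rho}\ \text{ if }\rho<1,\qquad M=(1+e)\,\gamma^{-1}(2kH)^{3/2}q^k\ \text{ if }\rho\ge1 .$$

**Proof:** Let $T=\gamma\Sigma^{-1}\sum_{f,g}F(f,g)fg^\top$. Then $A(Z)=\Sigma(I-T)$, and
$$w(Z)=(I-T)^{-1}L(u/\nu),$$
with the convention $0/0=0$. By Lemma 2, $\|L(u/\nu)\|_{\mathcal F}\le\kappa$.

We have $Tv=\gamma Ly$ for $y(f)=\sum_gF(f,g)g^\top v/\nu(f)$, and $\max|y|\le\|v\|_{\mathcal F}$. Hence $T$ has norm at most $\rho$ on $(\mathbb C^k,\|\cdot\|_{\mathcal F})$. If $\rho<1$, the Neumann series finishes the proof.

Otherwise we also use the spectrum of $T$. If $Tv=zv$ with $v\ne0$, multiplying by $v^*\Sigma$ and using (2) gives $|z|\,\|v\|_\nu^2\le\gamma\|v\|_\nu^2$. So every eigenvalue has modulus at most $\gamma$. Lemma 7, in the Appendix, now bounds $(I-T)^{-1}$, and the claim follows because $\kappa/\rho=1/\gamma$. $\square$

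Let $K=\sup\operatorname{sp}(w(Z))$ over full flows. By Lemma 3, $K\le2M$.

**Lemma 4** *$K/2\le\sigma\le2ek^2HK$. In particular, $\sigma$ is finite.*

**Proof:** If $(F,u)$ is full, then $\partial((F,u),(F,-u))=w((F,u))/2$. This gives the lower bound.

For the upper bound, fix $Z_\pm$ with full sum $Z$, and fix $f,g\in\mathcal F$. For $|t|<1$ put
$$\chi(t)=(f-g)^\top w\big((1+t)Z_++(1-t)Z_-\big).$$
Then $|\chi|\le K$. By scale invariance, $\chi'(0)=2(f-g)^\top\partial(Z_+,Z_-)$.

Let $A=A(Z)$, $\tilde A=A(Z_+)-A(Z_-)$ and $\Delta(t)=\det(I+tA^{-1}\tilde A)$. If $\tilde Av=zAv$, then (2), applied to $Z$, $Z_+$ and $Z_-$, gives
$$|z|(1-\gamma)\|v\|_\nu^2\le(1+\gamma)\|v\|_\nu^2 .$$
So the eigenvalues of $A^{-1}\tilde A$ have modulus at most $2H$. For $|t|\le t_0=1/(2kH)$, it follows that $|\Delta(t)|\le(1+1/k)^k\le e$.

By Cramer's rule, $(\chi(t)-\chi(0))\Delta(t)$ is a polynomial of degree at most $k$. It is bounded by $2eK$ on $[-t_0,t_0]$, and its derivative at $0$ is $\chi'(0)$. Bernstein's inequality bounds the derivative at $0$ of such a polynomial by $k/t_0$ times its maximum modulus on the interval. Hence $|\chi'(0)|\le4ek^2HK$. $\square$

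To connect flows with policies, consider a finite index set with labels $(f_j,g_j,r_j)\in\mathcal F\times\mathcal F\times[-R,R]$, where the $f_j$ span $\mathbb R^k$. Call real weights $E(j)$ *balanced* if
$$\sum_{j:f_j=f}E(j)=\sum_{j:g_j=f}E(j)\quad\text{for all }f.$$
Nonnegative balanced weights define a flow $Z(E)$ by
$$F(f,g)=\sum_{j:(f_j,g_j)=(f,g)}E(j),\qquad u(f)=\frac1R\sum_{j:f_j=f}E(j)r_j .$$

**Lemma 5** *Let $E_t$ be a smooth path of positive balanced weights, and let $w_t$ solve*
$$\sum_jE_t(j)\,f_j\big(r_j+\gamma g_j^\top w-f_j^\top w\big)=0.\tag{3}$$
*Then $w_t=R\,w(Z(E_t))$ and $\operatorname{sp}(\dot w_t)\le R\sigma\operatorname{osc}(\dot E_t/E_t)$.*

**Proof:** The first claim restates (3). Fix $t$ and drop it from the notation. Let $h=\dot E/E$ and $\Lambda=\operatorname{osc}h$, and let $\delta_j$ be the bracket in (3) at $w_t$. Differentiating (3), and subtracting $\min h$ times (3), gives
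$$A(Z(E))\,\dot w=\sum_j(h(j)-\min h)E(j)f_j\delta_j .$$
If $\Lambda=0$, then $\dot w=0$. Otherwise put $E_+=(h-\min h)E/\Lambda$ and $E_-=E-E_+$. Both are nonnegative. Both are balanced, since they are linear combinations of $E$ and $\dot E$. The last display says that $\dot w=\Lambda R\,\partial(Z(E_+),Z(E_-))$. $\square$

**Lemma 6** *On an admissible process, $\operatorname{sp}(w^\pi-w^{\tilde\pi})\le R\sigma\,d(\pi,\tilde\pi)$ for all positive $\pi,\tilde\pi$.*

**Proof:** For $t\in[0,1]$ let $\pi_t(s,\cdot)\propto\pi(s,\cdot)^{1-t}\tilde\pi(s,\cdot)^t$. Along this path, $\omega_s=d_s(\pi,\tilde\pi)$.

Take as indices the pairs $(x,y)$, $y=(s',a')$, with $p(s'|x)>0$. Give them labels $(\phi(x),\phi(y),r(x))$ and weights
$$E_t(x,y)=\mu^{\pi_t}(x)\,p(s'|x)\,\pi_t(y).$$
These are balanced by stationarity, and (3) becomes (1). By Lemma 1,
$$\operatorname{osc}(\dot E_t/E_t)\le\sum_sd_s+2\max_sd_s=d(\pi,\tilde\pi).$$
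Apply Lemma 5 and integrate over $t$. $\square$

### 4.3 The Contraction

**Proof of Theorem 1:** Finiteness is Lemma 4. Taking logarithms identifies the positive policies with $\mathbb R^{mn}$ modulo functions of the state. Under this identification $d$ comes from a norm, so it is complete. By Lemma 6,
$$d\big(\Gamma(\Phi w^\pi),\Gamma(\Phi w^{\tilde\pi})\big)\le GR\sigma\,d(\pi,\tilde\pi).$$
Banach's fixed point theorem gives the main claim and case 1.

For $\epsilon$-soft policies, $d_s\le\sqrt2\,\|\pi(s,\cdot)-\tilde\pi(s,\cdot)\|_2/\epsilon$, so $d\le3\sqrt{2m}\,\|\pi-\tilde\pi\|_2/\epsilon$. In case 2 we have $0\in\mathcal F$, so $\|\Phi w\|_2\le\sqrt{mn}\operatorname{sp}(w)$. Thus $\Gamma$ has gain $G=3\sqrt2\,m\sqrt n\,c/\epsilon$, and $GR\sigma\le3\sqrt2/5<1$. $\square$

## 5 Proof of Theorem 2

We realize a nearly extremal pair of flows in two groups of states, called rooms. A rarely visited corridor joins the rooms, and the policy in the corridor controls the time spent in each.

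### 5.1 Two Rooms and a Corridor

Let $\ell=m-2N\ge1$. Choose flows $Z_\pm$ with full sum $Z$, and $g_1,g_2\in\mathcal F$, such that
$$\theta=\ell\beta R\,(g_1-g_2)^\top\partial(Z_+,Z_-)$$
has $|\theta|>1$. Exchanging $g_1$ and $g_2$ gives either sign. By continuity, we may add a small constant to all entries of $F_\pm$ and so assume that they are positive. Put
$$\xi_0=\beta R(g_1-g_2)^\top w(Z),\qquad C_\pm=\sum_f\nu_\pm(f),\qquad\eta_-=\frac\eta{C_-},\qquad\eta_+=\frac{\eta e^{\ell\xi_0}}{C_+},$$
where $\eta>0$ is small. The process has two kinds of state.

- **Room states** $(\pm,f)$, for $f\in\mathcal F$. Both actions have feature vector $f$ and reward $Ru_\pm(f)/\nu_\pm(f)$. Both lead to $(\pm,g)$ with probability $(1-\eta_\pm)F_\pm(f,g)/\nu_\pm(f)$. With the remaining probability, room $-$ leads to corridor state $1$, and room $+$ leads to corridor state $\ell$.
- **Corridor states** $1,\dots,\ell$, with zero reward. One action has feature vector $g_1$ and moves right. The other has feature vector $g_2$ and moves left. Moving left from $1$ enters room $-$ with distribution $\nu_-/C_-$. Moving right from $\ell$ enters room $+$ with distribution $\nu_+/C_+$.

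The policy $\Gamma_\beta(\Phi w)$ is uniform in the rooms. In the corridor it moves right with probability $e^\xi/(1+e^\xi)$, where $\xi=\beta(g_1-g_2)^\top w$. Call this policy $\pi_\xi$. On these policies the algorithm iterates the scalar map
$$\psi(\xi)=\beta(g_1-g_2)^\top w^{\pi_\xi}.$$

Under $\pi_\xi$, consider the measure equal to $\nu_-$ on room $-$, to $e^{\ell(\xi-\xi_0)}\nu_+$ on room $+$, and to $\eta(1+e^\xi)e^{(i-1)\xi}$ at corridor state $i$. Regard the rooms as positions $0$ and $\ell+1$. The flux between positions $i$ and $i+1$ is $\eta e^{i\xi}$ in each direction. Mass enters and leaves each room in proportion to $\nu_\pm$, and the transitions within the room preserve $\nu_\pm$. Hence this measure is stationary.

As $\eta\to0$, its flow tends to $e^{\ell(\xi-\xi_0)}Z_++Z_-$, uniformly for $\xi$ in compact sets. So $\psi$ tends locally uniformly to
$$\psi_0(\xi)=\beta R(g_1-g_2)^\top w\big(e^{\ell(\xi-\xi_0)}Z_++Z_-\big),$$
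which satisfies $\psi_0(\xi_0)=\xi_0$ and $\psi_0'(\xi_0)=\theta$.

After fixing $\eta$, mix every transition distribution with a small multiple of the uniform distribution. The stationary distribution of an irreducible chain is continuous in its entries. We therefore obtain admissible processes, with all transition probabilities positive, whose maps $\psi$ approximate $\psi_0$ as closely as we wish on any given compact set. Each such $\psi$ is continuous and satisfies $|\psi|\le\beta RK$.

### 5.2 Fixed Points and Cycles

**Proof of Theorem 2:** Take $\theta>1$. There are $\xi_1<\xi_0<\xi_2$ with $\psi_0(\xi_1)<\xi_1$ and $\psi_0(\xi_2)>\xi_2$. Choose $\psi$ satisfying the same inequalities. Since $\psi$ is bounded and continuous, it has a fixed point in each of $(-\infty,\xi_1)$, $(\xi_1,\xi_2)$ and $(\xi_2,\infty)$.

Now take $\theta<-1$. For some $\xi_1$ slightly above $\xi_0$ we have $\psi_0(\xi_1)<\xi_1<\psi_0(\psi_0(\xi_1))$. Choose $\psi$ satisfying the same inequalities. By boundedness, there is a least $z>\xi_1$ with $\psi(\psi(z))=z$.

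On $[\xi_1,z)$ we have $\psi(\psi(\xi))>\xi$. So $\psi$ has no fixed point there, and hence $\psi(\xi)<\xi$ there. If $\psi(z)=z$, then $\xi_1<\psi(\xi)<\xi$ for $\xi$ slightly below $z$. This gives $\psi(\psi(\xi))<\psi(\xi)<\xi$, a contradiction. Thus $z$ has period exactly two. $\square$

The examples also apply to the operators of [12]. Take $\beta=2/(\ell R\sigma)$, and clip the log-odds of $\Gamma_\beta$ to $[-\beta RK,\beta RK]$. This preserves the fixed points and the cycle. The clipped operator has Euclidean Lipschitz constant at most $\beta/2=1/(\ell R\sigma)$. By Lemma 4, $\beta RK\le4/\ell$, so the operator is $\epsilon$-soft for any fixed $\epsilon<1/2$ once $m$ is large. Case 2 of Theorem 1 therefore has the optimal order in $m$, $R$ and $\sigma$.

## 6 Proofs of Theorems 3 and 4

### 6.1 General Dictionaries

**Proof of Theorem 3(a):** Let $Z=Z_++Z_-=(F,u)$ be full, and let $w=w(Z)$. Then $b(Z_\pm)-A(Z_\pm)w=\sum_fv_\pm(f)f$, where
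$$v_\pm(f)=u_\pm(f)+\sum_gF_\pm(f,g)(\gamma g-f)^\top w .$$
By Lemma 3, $|v_\pm|\le C\nu_\pm$ with $C=1+(1+\gamma)M=(1+\kappa)/(1-\rho)$. The two vectors $\sum_fv_\pm(f)f$ add to zero, so
$$\partial(Z_+,Z_-)=\tfrac C2\,w\big((F,(v_+-v_-)/C)\big).$$
The argument on the right is a full flow. By Lemma 3 again, $\sigma\le CM$. $\square$

**Proof of Theorem 3(b):** Lemmas 3 and 4 give $\sigma\le4ek^2HM$, and $4e(1+e)2^{3/2}<115$. $\square$

**Proof of Theorem 3(c):** We chain together copies of the two-feature-value example of Tsitsiklis and Van Roy [16]. Let $\mathcal F=\{0\}\cup\{e_j,\kappa e_j:1\le j\le k\}$, which has extrapolation constant $\kappa$. Write $e_0=0$ and $w_0=0$.

For $j=1,\dots,k$, send flow $\delta^j$ around the cycle $e_j\to\kappa e_{j-1}\to0\to e_j$. Set $u(e_j)=\delta^j$, and $u=0$ elsewhere. The $j$th equation of $Aw=b$, divided by $\delta^j$, is
$$w_j-\rho w_{j-1}+\delta\kappa^2w_j\mathbf 1\{j<k\}=1 .$$
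As $\delta\to0$, $w_k\to\sum_{i=0}^{k-1}\rho^i$. Since $\operatorname{sp}(w)\ge\kappa w_k$, the claim follows from $\sigma\ge K/2$. $\square$

### 6.2 State Aggregation

**Proof of Theorem 3(d):** For the upper bound, we may assume by continuity that $F_\pm>0$. Form a process with states $1,\dots,k$ and actions $\pm$, with transition probabilities $F_\pm(i,j)/\nu_\pm(i)$ and rewards $u_\pm(i)/\nu_\pm(i)\in[-1,1]$. Let $\pi_t$ choose $+$ and $-$ with odds $e^t\nu_+(i):\nu_-(i)$. Its state-value function is $w(e^tZ_++Z_-)$. Let $w$ and $P$ be the value function and state transition matrix at $t=0$, and abbreviate $\partial=\partial(Z_+,Z_-)$.

We first use a total variance argument, as in [2]. For a random step from $i$ to $j$, let $\delta=r+\gamma w_j-w_i$. It has mean zero given $i$, so
$$\partial=(I-\gamma P)^{-1}v,\qquad v_i=\mathbb E\big[\delta\,(\mathbf 1\{\text{action}=+\}-\tfrac12)\mid i\big].$$
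Put $y_i=\mathbb E[\delta^2\mid i]$, so that $|v_i|\le\sqrt{y_i}/2$. Since $|w_i|\le H$, we have, with squares taken entrywise,
$$y\le1+2\gamma H+\gamma^2Pw^2-w^2\le2H-(I-\gamma P)w^2 .$$
The matrix $(I-\gamma P)^{-1}$ is nonnegative with row sums $H$. Hence $(I-\gamma P)^{-1}y\le2H^2$, and Cauchy–Schwarz gives $|\partial_i|\le\frac12\sqrt{2H^3}$. Thus $\sigma\le\sqrt2H^{3/2}$.

If $k<\sqrt H$, then $\gamma>0$ and we can also argue as follows. The value of state $i$ is $H$ times the stationary mean reward of the process modified to jump to $i$ with probability $1-\gamma$ at each step. The derivative of this mean is $\operatorname{Cov}(r,h)$, with $h$ as in Lemma 1. Every $\omega_s$ equals $1$, so
$$|\operatorname{Cov}(r,h)|\le\tfrac14\operatorname{osc}(r)\operatorname{osc}(h)\le k/2 .$$
Therefore $\sigma\le kH$.

For the lower bound, let $J=\min\{k,\sqrt H\}$. Self-loops with rewards $1$ and $-1$ give $K\ge2H$, so $\sigma\ge H$. This settles the case $J<3$.

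Otherwise let $j=\lfloor J\rfloor\ge3J/4$ and $\omega=2\pi/j$. Define $a$ by $\gamma a(1-\cos\omega)=1/H$. Since $1-\cos\omega\ge8/j^2\ge8/H$ and $\gamma\ge8/9$, we have $0<a\le1$. On the first $j$ coordinates, taken modulo $j$, set
$$F_\pm(i,i\pm1)=a/2,\qquad F_\pm(i,i)=(1-a)/2,\qquad u_\pm(i)=\cos(\omega i)/2 .$$
Give the other coordinates self-loops with zero reward. On the first $j$ coordinates, $\cos(\omega i)$ and $\sin(\omega i)$ are eigenvectors of $A(Z)$ with eigenvalue $2/H$. Hence $w_i=\frac H2\cos(\omega i)$, and
$$\big(b(Z_+)-A(Z_+)w\big)_i=\tfrac{\gamma a}4(w_{i+1}-w_{i-1})=-\tfrac14\cot(\pi/j)\sin(\omega i).$$
So $\partial_i=-\frac H8\cot(\pi/j)\sin(\omega i)$. The values $\sin(\omega i)$ are symmetric about zero and have mean square $1/2$, so their oscillation is at least $\sqrt2$. Also $\cot(\pi/j)\ge j/(2\pi)$ for $j\ge3$. It follows that $\sigma\ge\sqrt2Hj/(16\pi)\ge HJ/48$. $\square$

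### 6.3 Eligibility Traces

**Proof of Theorem 4:** Put $\theta=\gamma\lambda$. If $\theta=0$, then $\gamma_\lambda=\gamma$ and the first claim follows from Theorem 1, so assume $\theta>0$. By [17], under the step-size conditions of Section 3, evaluation converges to the unique solution of
$$\Phi^\top D^\pi(I-\theta P^\pi)^{-1}(r+\gamma P^\pi\Phi w-\Phi w)=0 .$$
The matrix $U=(1-\theta)(I-\theta P^\pi)^{-1}$ is stochastic and preserves $\mu^\pi$, and
$$(I-\theta P^\pi)^{-1}(I-\gamma P^\pi)=I-\gamma_\lambda UP^\pi .$$
The equation therefore has the form (3), with discount $\gamma_\lambda$ and reward bound $R/(1-\theta)$. The indices are triples $(x,z,y)$, the labels are $(\phi(x),\phi(y),r(z)/(1-\theta))$, and the weights are $\mu^\pi(x)U(x,z)P^\pi(z,y)$. These weights are balanced. Their support is the same for all positive policies, and we restrict to it.

Next,
$$U(x,z)=(1-\theta)\mathbf 1\{x=z\}+\theta\sum_{s'}p(s'|x)\mu^\pi_{s'}(z),$$
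where $\mu^\pi_{s'}$ is the stationary distribution of the process modified to jump to $s'$ with probability $1-\theta$. Along the path of Lemma 6, Lemma 1 thus gives $|\frac d{dt}\log U(x,z)|\le\sum_sd_s$. The logarithmic derivative of the weights then has oscillation at most $3\sum_sd_s+2\max_sd_s\le3d$. By Lemma 5, each iteration contracts $d$ by the factor $3GR\,\sigma(\mathcal F,\gamma_\lambda)/(1-\theta)$. This proves the first claim.

Finally, the stated bound on $\lambda$ gives $\gamma_\lambda\kappa\le1/2$. Theorem 3(a) then gives $\sigma(\mathcal F,\gamma_\lambda)\le8\kappa^2$, and the second claim follows because $1-\gamma\lambda\ge1-\gamma$. $\square$

## 7 Conclusions and Future Work

An agent that knows its feature matrix, its discount factor and a bound on the rewards can choose an improvement operator that is certain to converge. It needs no information about transitions. The threshold for such a guarantee is exactly $GR\sigma=1$, although we have not settled what happens at equality.

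The lower bound also shows what the guarantee costs. If a softmax parameter $\beta$ is safe for all admissible processes with $m>2N$ states, then Theorem 2 and Lemma 4 give $\beta RK\le2/(m-2N)$. The odds between any two actions in the limiting policy are then at most $e^{2/(m-2N)}$. A guarantee for greedier softmax policies must use knowledge of the model or a different algorithm.

Two questions remain open. Theorem 3 does not determine the exact polynomial degree at $\gamma\kappa=1$, or the exact exponential base above it. We have also not treated the on-line and finite-batch algorithms of [8, 19, 20], and it would be useful to know their sharp model-independent thresholds.

## Appendix

The following estimate adapts the method of [9, 18].

**Lemma 7** *Let $T$ be a $k$-by-$k$ matrix whose eigenvalues have modulus at most $\gamma<1$. Suppose $\|T\|\le\rho$ in an operator norm on $\mathbb C^k$, where $\rho\ge1$. With $q=H(\rho-\gamma/\rho)$,*
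$$\|(I-T)^{-1}\|\le(1+e)(2kH)^{3/2}q^k/\rho .$$

**Proof:** Let $\eta=1/(2kH)\le1/2$ and $s=\rho(1+\eta)$. Put $Q(x)=H(x-\gamma/x)$, so that $Q(\rho)=q\ge1$. For $x\ge1$,
$$\frac{d\log Q}{d\log x}=\frac{x^2+\gamma}{x^2-\gamma}\le2H .$$
Hence $Q(s)^k\le q^k(1+\eta)^{2kH}\le eq^k$.

Let $z_1,\dots,z_k$ be the eigenvalues of $T$, with multiplicity, and define
$$B(z)=\prod_{j=1}^k\frac{s(z-z_j)}{s^2-\bar z_jz},\qquad h(z)=\frac{1-B(z)/B(1)}{1-z}=\sum_{i\ge0}h_iz^i .$$
Both functions are analytic in a neighborhood of the disk $|z|\le s$, and $|B|=1$ on its boundary. The Cayley–Hamilton theorem gives $B(T)=0$, so $h(T)=(I-T)^{-1}$.

Since $|1-z_j|\ge1/H$,
$$\frac{|s^2-\bar z_j|}{s|1-z_j|}\le\frac{1+(s^2-1)H}s=Q(s).$$
Thus $1/|B(1)|\le eq^k$. On the circle $|z|=s$ we have $|1-z|\ge s-1\ge\rho\eta$, and so $|h|\le(1+e)q^k/(\rho\eta)$ there.

By Cauchy–Schwarz and Parseval's identity,
$$\|h(T)\|\le\sum_i|h_i|\rho^i\le\Big(\sum_i|h_i|^2s^{2i}\Big)^{1/2}\big(1-(1+\eta)^{-2}\big)^{-1/2}\le\frac{(1+e)q^k}{\rho\,\eta^{3/2}} .$$
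The last step uses $1-(1+\eta)^{-2}\ge\eta$, which holds for $0<\eta\le1/2$. $\square$
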